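# CONSTANT-FACTOR OPTIMAL PRIVATE CONVOLUTION IN ALMOST LINEAR TIME, FOR POLYNOMIALLY SMALL δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method is given for releasing the convolution of a private vector of length $N$ with a public filter under $(\varepsilon,\delta)$-differential privacy. Fix $\kappa\in(0,1]$ and $c\ge1$, and let $0<\varepsilon\le1$ and $\varepsilon N^{-c}\le\delta\le\varepsilon/4$. For every filter, the method uses $O(N^{1+\kappa}\log N)$ real arithmetic operations. Its mean squared error is at most $O(c/\kappa^3)$ times that of the best private algorithm for that filter on databases of unrestricted size. For smaller $\delta$, including $\delta=0$, the weaker ratio $O(\log N)$ is obtained in time $O(N\log N)$.

**Fig. 1**

1. Divide the spectrum of the filter into $O(1/\kappa)$ bands.
2. In each band, approximately sample a log-concave noise adapted to the filter.
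3. Smooth each sample and translate it at random.
4. Sum several independent samples to reduce $\delta$.
5. Add the noise to the convolution and release the result.

## BACKGROUND

[0001] Fawaz, Muthukrishnan and Nikolov (*Nearly Optimal Private Convolution*, arXiv:1301.6447) perturb the Fourier coefficients of the data independently. For a filter $h$ they obtain mean squared error $O(\|\hat h\|_1^2\ln(1/\delta)/(\varepsilon^2N))$ in time $O(N\log N)$. At fixed $\varepsilon$, their main theorem places this within a factor $O(\log^4N\,\ln(1/\delta))$ of optimal.

[0002] Later lower bounds remove the factor $\log^4N$ (Edmonds, Nikolov and Ullman, STOC 2020; Henzinger, Upadhyay and Upadhyay, SODA 2023). The remaining factor has order $\log N$ in the usual regime $\delta=N^{-\Theta(1)}$. Optimizing Gaussian noise, as Lebeda, Nikolov and Tang do for marginals (arXiv:2512.21499), cannot remove it: for the identity filter, Laplace noise beats every Gaussian by this factor.

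[0003] For general matrices, polylogarithmic ratios are due to Hardt and Talwar (arXiv:0907.3754), to Bhaskara, Dadush, Krishnaswamy and Talwar (STOC 2012), and to Nikolov, Talwar and Zhang (arXiv:1212.0297). These algorithms are far from linear time. For prefix sums, Harrison and Leeman (arXiv:2609.17650) determined the dependence on $\delta$, building on work of Bairaktari and Larsen (see arXiv:2607.00876). Their argument uses the tree structure of that workload.

[0004] Fast generation of non-Gaussian noise is a separate difficulty, because an approximate sample of a private distribution need not be private. Existing remedies require accuracy in a strong metric, such as Rényi divergence (Ganesh and Talwar, arXiv:2010.14658) or the $W_\infty$ distance (Lin, Ma, Wang, Redberg and Bu, arXiv:2310.14661). Their iteration bounds grow polynomially with the dimension.

## SUMMARY

[0005] Let $\mathrm{OPT}(h,\varepsilon,\delta)$ be the infimum of the mean squared errors of $(\varepsilon,\delta)$-differentially private algorithms for $h*x$, with no bound on the database size. Convolution is over any abelian group of order $N\ge2$. Running time counts real arithmetic operations and draws of uniform, Gaussian and Laplace variables. From here on, all implied constants are absolute.

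**Theorem 1.** *Let $0<\kappa\le1$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/4$, and put $\ell=1+\ln(\varepsilon/\delta)/\ln N$. For every $h$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private, runs in time $O(\ell\kappa^{-2}N^{1+\kappa}\log N)$, and satisfies*
$$\mathrm{MSE}\le O(\ell\kappa^{-3})\cdot\mathrm{OPT}(h,\varepsilon,\delta).$$

[0006] When $\delta\ge\varepsilon N^{-O(1)}$, each fixed $\kappa$ therefore gives a constant ratio. In the same range, $\kappa=1/\ln\ln N$ gives ratio $O((\log\log N)^3)$ in time $N^{1+o(1)}$. A simpler method covers all smaller $\delta$ with a weaker guarantee.

**Theorem 2.** *For every $h$ and $0<\varepsilon\le1$, there is an $(\varepsilon,0)$-differentially private algorithm with running time $O(N\log N)$ and $\mathrm{MSE}=O(\|\hat h\|_1^2\log N/(\varepsilon^2N))$. This is $O(\log N)\cdot\mathrm{OPT}(h,\varepsilon,\delta)$ for all $0\le\delta\le\varepsilon/4$.*

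[0007] The proof of Theorem 1 has three parts.

- The survival probability of a penalized random walk bounds the error of every private algorithm from below (Theorem 3). The same walk defines a log-concave noise with matching error (Lemma 5).
- By translation symmetry, a sampler with small *average error per coordinate* is already private after smoothing, with a moderately small $\delta$ (Lemma 7). Within a band, such a sampler needs only $O(N^\kappa)$ Fourier transforms (Lemma 6).
- Summing independent samples reduces $\delta$ exponentially, while the variance grows linearly (Lemma 2).

## DETAILED DESCRIPTION

[0008] We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $W_2$ for the quadratic Wasserstein distance. The letter $C$ denotes an absolute constant that may change between occurrences. We use three standard facts about a probability density $e^{-V}$.

- **Brascamp–Lieb.** If $\nabla^2V\succ0$, then $\mathrm{Cov}\preceq\mathbb E(\nabla^2V)^{-1}$.
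- **Cramér–Rao.** $\mathrm{Cov}^{-1}\preceq\mathbb E\nabla V\nabla V^T=\mathbb E\nabla^2V$.
- **Talagrand.** If $\nabla^2V\succeq I/\Lambda$, then $W_2(\nu,e^{-V})^2\le2\Lambda\,\mathrm{KL}(\nu\|e^{-V})$ for every $\nu$.

### Convolution

[0009] Let $G$ be the group, given as a product of cyclic groups. Let $a_g$ be the translate of $h\in\mathbb R^G$ by $g$, so that $h*x=Hx=\sum_gx_ga_g$. Let $\hat h$ be the unitary Fourier transform of $h$. The matrix
$$D=(\operatorname{avg}_ga_ga_g^T)^{1/2}$$
commutes with translations and has eigenvalues $|\hat h(\chi)|$.

[0010] A *spectral subspace* $E$ is a sum of eigenspaces of $D$ with positive eigenvalues. When working in $E$, we replace $a_g$, $H$ and $D$ by their projections, and put $d=\dim E$ and $\gamma=\operatorname{tr}D$. The number $a_g^TD^{-1}a_g$ does not depend on $g$, and its average is $\gamma$. Hence
$$a_g^T(\gamma D)^{-1}a_g=1.\tag{1}$$

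[0011] We call $E$ an *$R$-band* if its eigenvalues are within a factor $R$ of one another. It is *normalized* if $|a_g|=1$, that is, $\operatorname{tr}D^2=1$. In that case $\gamma\lambda_{\min}\le1\le\gamma\lambda_{\max}$ and $d\lambda_{\min}^2\le1$. Consequently
$$\|D\|\le R/\gamma,\qquad\|D\|\le R/\sqrt d,\qquad\gamma^2\ge\max(1,d/R).\tag{2}$$

### Differential Privacy

[0012] An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(x')\in S]+\delta$ for all measurable $S$ whenever $\|x-x'\|_1\le1$. Its error is
$$\mathrm{MSE}=\sup_x\frac1N\mathbb E|\mathcal A(x)-Hx|^2.$$
Our algorithms are private and accurate on all of $\mathbb R^G$. The competitors defining $\mathrm{OPT}$ need only be private and accurate on nonnegative integer vectors. Throughout, $\eta=\delta/\varepsilon$.

### Noise Mechanisms

[0013] For a random vector $Z\in E$ whose density $p$ has an integrable gradient, define
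$$\operatorname{leak}_a(Z)=\int(|\partial_ap|-p)_+=\mathbb E\big(|\langle a,\nabla\ln p(Z)\rangle|-1\big)_+,\qquad\operatorname{leak}(Z)=\max_g\operatorname{leak}_{a_g}(Z).$$
This quantity is convex in $a$ and in $p$. Thus the leak of a mixture is at most the average leak, and adding an independent vector does not increase it. Also, $\operatorname{leak}_a(tZ)=t^{-1}\int(|\partial_ap|-tp)_+$ for $t>0$.

**Lemma 1.** *If $\operatorname{leak}(Z)\le\theta$ and $0<\varepsilon\le1$, then $Hx+Z/\varepsilon$ is $(\varepsilon,2\varepsilon\theta)$-differentially private.*

*Proof.* For neighbors $x,x'$, the vector $v=H(x-x')$ lies in the convex hull of the $\pm a_g$, so $\operatorname{leak}_v(Z)\le\theta$. For any $S$, the function $P(u)=\Pr[Z+uv\in S]$ therefore satisfies $P'\le P+\theta$. Integration gives $P(\varepsilon)\le e^\varepsilon P(0)+(e^\varepsilon-1)\theta$. ∎

### Composition Theorems

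[0014] We use basic composition, under which the parameters $\varepsilon$ and $\delta$ add. We also need an amplification result for sums of noises.

**Lemma 2.** *Let $Z_1,\dots,Z_{2r}$ be independent copies of a vector with a positive $C^1$ density and leak at most $\theta\le1$. Then*
$$\operatorname{leak}\big(4(Z_1+\dots+Z_{2r})\big)\le(8\theta)^r.$$

*Proof.* Fix $a=a_g$, and let $p$ be the density. On each line $u\mapsto z+ua$, define
$$p_0(u)=\inf_v\Big(p(v)+2\Big|\int_u^vp\Big|\Big),\qquad p_1=p-p_0.$$
Then $0\le p_0\le p$ and $|\partial_ap_0|\le2p$. It follows that $\int|\partial_ap_1|\le3+\theta\le4$.

Suppose $p_1(u)>0$. Then $\int_J|p'|>2\int_Jp$ on some interval $J$ with endpoint $u$, and by continuity on an open interval $J$ containing $u$. Such an interval satisfies $\int_Jp<\int_J(|p'|-p)_+$. Every finite family of intervals has a subfamily with the same union that covers each point at most twice. Applying this to compact subsets of $\{p_1>0\}$ and integrating over the lines gives $\int p_1\le2\theta$.

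Now expand
$$p^{*2r}=\sum_j\binom{2r}{j}p_0^{*j}*p_1^{*(2r-j)}.$$
In each term with $j\ge r$, differentiate one factor $p_0$. Since $\binom{2r}j\le2\binom{2r-1}{j-1}$, these terms have total derivative at most $4p*p^{*(2r-1)}=4p^{*2r}$ in absolute value.

In each term with $j<r$, differentiate one factor $p_1$. At least $r$ other factors $p_1$ remain, so these derivatives have total $L^1$ norm at most $2^{2r}\cdot4\cdot(2\theta)^r$. Therefore $\int(|\partial_ap^{*2r}|-4p^{*2r})_+\le4(8\theta)^r$. ∎

### Lower Bounds

[0015] Call a random vector *regular* if it is the sum of a nondegenerate Gaussian and an independent square-integrable vector. We first extract regular noise from an arbitrary algorithm. The averaging step is due to Bhaskara et al., and the covariance step to Kasiviswanathan, Rudelson, Smith and Ullman (STOC 2010).

**Lemma 3.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private with finite error, where $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/4$. Let $E_1,\dots,E_B$ be orthogonal spectral subspaces with traces $\gamma_b$. There are regular $X_b\in E_b$ with*
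$$\operatorname{leak}(X_b)\le\eta,\qquad\gamma_b^2\le\mathbb E|X_b|^2,\qquad\sum_b\mathbb E|X_b|^2\le C\varepsilon^2N\cdot\mathrm{MSE}(\mathcal A).$$

*Proof.* Draw $x$ uniformly from $\{1,\dots,L\}^G$ and consider $\mathcal A(x)-Hx$. Changing one coordinate of $x$ by $\pm1$ changes its law by $1/L$ in total variation. Hence a subsequential weak limit $Z$ as $L\to\infty$ satisfies $\mathbb E|Z|^2\le N\cdot\mathrm{MSE}(\mathcal A)$ and
$$\Pr[Z\pm a_g\in S]\le e^\varepsilon\Pr[Z\in S]+\delta.$$
The inequality passes to the limit for continuous test functions with values in $[0,1]$, and then extends to Borel sets.

Project $Z$ onto $E_b$ and divide by $\lfloor1/\varepsilon\rfloor$, obtaining $Z'$. Iterating the last inequality gives, for each column $a$ in $E_b$,
$$\Pr[Z'\pm a\in S]\le e\Pr[Z'\in S]+2\eta.\tag{3}$$

For any $u$, the slab $S=\{z:|\langle u,z\rangle|<|\langle u,a\rangle|/2\}$ is disjoint from $S+a$. By (3), $\Pr[Z'\in S]\le e\Pr[Z'\notin S]+1/2$, so $\Pr[Z'\notin S]\ge1/8$. Thus $\Gamma=32\,\mathbb EZ'Z'^T$ satisfies $\Gamma\succeq aa^T$ for every column. It follows that $\Gamma$ is invertible on $E_b$ and $a^T\Gamma^{-1}a\le1$. Averaging over the columns and using Cauchy–Schwarz gives
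$$\gamma_b^2\le\operatorname{tr}\Gamma\cdot\operatorname{tr}(\Gamma^{-1}D^2)\le\operatorname{tr}\Gamma.$$

Let $n$ be the density of $\mathsf N(0,\Gamma)$, and put $t=a^T\Gamma^{-1}z$. Then
$$|\partial_an(z)|=|t|\,n(z)\le2e^{-1/2}\cosh(t)\,n(z)\le n(z+a)+n(z-a).$$
The density $p$ of $Z'+\mathsf N(0,\Gamma)$ inherits both this inequality and (3). Hence $\int(|\partial_ap|-2ep)_+\le4\eta$. The vectors $X_b=6(Z'+\mathsf N(0,\Gamma))$ have the required properties. ∎

[0016] Let $\mathcal N(\mathcal K,\mathcal L)$ be the number of translates of $\mathcal L$ needed to cover $\mathcal K$. Artstein, Milman and Szarek (*Duality of metric entropy*, Annals of Mathematics, 2004) proved that every origin-symmetric convex body $\mathcal K$, with polar $\mathcal K^\circ$, satisfies
$$\ln\mathcal N(\mathbb B,\mathcal K)\le C\ln\mathcal N(C\mathcal K^\circ,\mathbb B).\tag{4}$$
The next lemma follows the method of Kuelbs and Li (J. Funct. Anal., 1993) and Li and Linde (Ann. Probab., 1999).

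**Lemma 4.** *If $\ln\mathcal N(L\mathcal K^\circ,\mathbb B)\le\alpha L+4$ for all $L>0$, then a standard Gaussian $w$ satisfies $-\ln\Pr[w\in\mathcal K]\le C(\alpha^2+1)$.*

*Proof.* Put $f(t)=-\ln\Pr[w\in t\mathcal K]$ and $u=\sqrt{2f(t)}$. By Gaussian isoperimetry, $t\mathcal K+u\mathbb B$ has measure at least $1/2$. This set is covered by $\mathcal N(u\mathbb B,t\mathcal K)$ translates of $2t\mathcal K$. Each has measure at most $e^{-f(2t)}$, by Anderson's inequality. With (4), this gives
$$f(2t)\le C+C\alpha\sqrt{f(t)}/t.$$
The number $A=\sup_{0<t\le1}t^2f(t)$ is finite, since $f$ grows only logarithmically at zero. The display implies $A\le C+C\alpha\sqrt A$. Hence $f(1)\le A\le C(\alpha^2+1)$. ∎

[0017] The main lower bound compares the second moment of a noise with the survival probability of a random walk.

**Theorem 3.** *Let $\Phi:E\to[0,\infty)$ be even and convex, with $\Phi(0)=0$ and $\Phi(s)\to\infty$ as $|s|\to\infty$. Let $X$ be regular with density $p$, and put $q=\mathbb E|X|^2$. Suppose $\mathbb E\Phi(\nabla\ln p(X))\le\beta$, where $\beta>0$. If $S_1,\dots,S_m$ is a walk from zero with $\mathsf N(0,\tau I)$ steps and $T=m\tau$, then*
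$$-\ln\mathbb E\exp\Big(-\tau\sum_{t=1}^m\Phi(S_t)\Big)\le\beta T+C(qT+1).$$

*Proof.* For $w\in E^m$, put $s_t(w)=\sqrt\tau\sum_{u\ge t}w_u$, and let
$$\mathcal K=\Big\{w:\sum_t\Phi(s_t(w))\le\beta m\Big\}.$$
For standard Gaussian $w$, the sequence $s_m(w),\dots,s_1(w)$ has the law of the walk. By Lemma 4, it suffices to prove
$$\ln\mathcal N(L\mathcal K^\circ,\mathbb B)\le32\sqrt{qT}\,L+4.\tag{5}$$

For $y\in L\mathcal K^\circ$, set $y_0=0$ and $v_t=y_t-y_{t-1}$. By convexity, the gauge of $\mathcal K$ at $w$ is at most $1+\sum_t\Phi(s_t(w))/(\beta m)$. Summation by parts then gives, for every $\xi\in E^m$,
$$\sum_t\langle v_t,\xi_t\rangle\le\sqrt\tau L\Big(1+\frac1{\beta m}\sum_t\Phi(\xi_t)\Big).\tag{6}$$

Take $P$ points of $L\mathcal K^\circ$ at mutual distance at least $4\sqrt{mq}$, and let $y$ be uniform among them. Observe $Y_t=y_t+\mathsf N(0,\sigma^2I)$, where $\sigma^2=2mq/\ln(2P)$. Nearest-point decoding fails with probability at most $Pe^{-2mq/\sigma^2}=1/2$. Fano's inequality gives
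$$I(y;Y)\ge\tfrac12\ln P-\ln2.\tag{7}$$

To bound this information from above, take $X$ independent of $(y,Y)$, and write $\mathrm{Ent}$ for differential entropy. The chain rule gives
$$\begin{aligned}I(y;Y_t\mid Y_{<t})&=I(y_t+X;Y_t\mid Y_{<t})+I(y_t;Y_t\mid y_t+X,Y_{<t})\\&\le\mathrm{Ent}(y_t+X\mid Y_{<t})-\mathrm{Ent}(y_t+X\mid Y_{\le t})+\frac q{2\sigma^2}.\end{aligned}$$
The last term comes from comparing the channel with $\mathsf N(y_t+X,\sigma^2I)$. Sum over $t$ and use $\mathrm{Ent}(y_m+X\mid Y)\ge\mathrm{Ent}(X)$ to obtain
$$I(y;Y)\le\frac{mq}{2\sigma^2}+\sum_t\big[\mathrm{Ent}(y_t+X\mid Y_{<t})-\mathrm{Ent}(y_{t-1}+X\mid Y_{<t})\big].\tag{8}$$

Fix $t$. For $0\le\theta\le1$, let $p_\theta$ be the density of $U_\theta=y_{t-1}+\theta v_t+X$ given $Y_{<t}$. Then, for almost every $\theta$,
$$\frac d{d\theta}\mathrm{Ent}(U_\theta\mid Y_{<t})=-\mathbb E\langle v_t,\nabla\ln p_\theta(U_\theta)\rangle.$$
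Indeed, Gibbs' inequality bounds the entropy increment from $\theta$ to any $\theta'$ by $\mathbb E[\ln p_\theta(U_\theta)-\ln p_\theta(U_{\theta'})]$. The functions $\nabla\ln p_\theta$ have uniformly linear growth because $X$ is regular (Polyanskiy and Wu, IEEE Trans. Inf. Theory, 2016). So the entropy is Lipschitz in $\theta$, and dominated convergence identifies its derivative.

The $t$-th bracket in (8) therefore equals $\mathbb E\langle v_t,\xi_t\rangle$, where $\xi_t=-\int_0^1\nabla\ln p_\theta(U_\theta)\,d\theta$. Moreover,
$$\nabla\ln p_\theta(U_\theta)=\mathbb E[\nabla\ln p(X)\mid U_\theta,Y_{<t}],$$
so Jensen's inequality gives $\mathbb E\Phi(\xi_t)\le\beta$. By (6) and (8),
$$I(y;Y)\le\tfrac14\ln(2P)+2\sqrt\tau L.$$
Together with (7), this yields $\ln P\le8\sqrt\tau L+4$. A maximal separated set is a cover, and rescaling by $4\sqrt{mq}$ proves (5). ∎

### Upper Bounds

[0018] Fix a normalized $R$-band, with $R\ge2$ an integer, and a weight $1\le K\le R^2$. Define
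$$\varphi(t)=\begin{cases}0,&|t|\le1,\\(|t|-1)^2/2,&1\le|t|\le2,\\|t|-3/2,&|t|\ge2,\end{cases}\qquad\Phi(s)=K\gamma^2\operatorname{avg}_g\varphi(\langle a_g,s\rangle).$$
Then $(|t|-3/2)_+\le\varphi(t)\le(|t|-1)_+$. By (2), $0\preceq\nabla^2\Phi\preceq R^4I$. Hessian bounds are understood almost everywhere. Set
$$T=R^2,\qquad\Lambda=R^7,\qquad\tau=R^{-26},\qquad m=T/\tau.$$

[0019] Let $P_t$ denote convolution with $\mathsf N(0,tI)$ on $E$. For $k\le m$, define
$$\psi_0(s)=e^{-|s|^2/2},\qquad\psi_k=e^{-\tau\Phi}P_\tau\psi_{k-1},\qquad L_k(z)=\int e^{\langle s,z\rangle}\psi_k(s)^2\,ds.$$
The *target noise* $Z_k$ has density proportional to $L_k^{-2}=e^{-V_k}$. Let $f_{k,z}$ be the density proportional to $e^{\langle s,z\rangle}\psi_k(s)^2$, and let $\mu_k(z)$ be its mean. Then $\nabla V_k=2\mu_k$ and $\nabla^2V_k(z)=2\,\mathrm{Cov}(f_{k,z})$.

[0020] The operator $P_t$ preserves an upper bound on the Hessian of the negative logarithm, and changes a lower bound $\alpha$ to $\alpha/(1+\alpha t)$. Multiplication by $e^{-\tau\Phi}$ adds between $0$ and $\tau R^4I$. So the Hessian of $-\ln\psi_k$ lies between $I/(1+T)$ and $(1+TR^4)I$, hence between $I/\Lambda$ and $\Lambda I$. The Brascamp–Lieb and Cramér–Rao inequalities now give
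$$I/\Lambda\preceq\nabla^2V_k\preceq\Lambda I.\tag{9}$$

[0021] In the algorithm, $C_0\ge1$ is the constant of Lemma 6, and $C_1\ge4$ is an absolute integer fixed in the proof of Theorem 1. We assume $h\ne0$.

**Algorithm 1: BANDED LANGEVIN NOISE**

1. Set $R=\max(C_1,\lceil N^{\kappa/C_0}\rceil)$, $\rho=\min(1/\eta,R)$ and $K=C_1\rho$.
2. Set $B=\lceil\ln N/\ln R\rceil$, $r=\lceil2\ln(2/\eta)/\ln\rho\rceil$ and $\lambda=\|\hat h\|_\infty$.
3. For $b=1,\dots,B$, let $E_b$ be the band with eigenvalues in $(\lambda R^{-b},\lambda R^{1-b}]$. Skip empty bands. In each other band:
   - Normalize the band.
   - Independently $2r$ times, choose $k$ uniformly from $\{1,\dots,m\}$, approximate $3Z_k$ by Lemma 6, randomize the result as in Lemma 7, and multiply it by a uniform sign.
   - Let $\Xi_b$ be four times the sum of these vectors, returned to the original scale.
4. Let $H_0$ be the part of $H$ on the remaining frequencies. Set $\Xi_0=H_0w$, where $w$ has independent $\mathrm{Lap}(0,1)$ entries.
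5. Output $Hx+\frac{B+1}\varepsilon\sum_{b=0}^B\Xi_b$.

[0022] The next lemma shows that the target noise competes with every regular noise. Its first step adapts the heat-flow argument of Nakamura and Tsuji (arXiv:2401.00427), who combine the Brascamp–Lieb and Cramér–Rao inequalities to study negative powers of Laplace transforms.

**Lemma 5.** *For every regular $X\in E$,*
$$\operatorname{avg}_{1\le k\le m}\Big[\mathbb E|Z_k|^2+K\gamma^2\operatorname{avg}_g\operatorname{leak}_{a_g}(3Z_k)\Big]\le C\big(\mathbb E|X|^2+K\gamma^2\operatorname{leak}(X)+\gamma^2\big).$$

*Proof.* Put $F_k=\ln\int L_k^{-2}$ and $c_k(z)=|z|^2/2+4\Phi(\mu_k(z))$. Since $\nabla V_k=2\mu_k$, we have $\operatorname{leak}_a(3Z_k)\le\mathbb E\varphi(\langle a,\mu_k(Z_k)\rangle)$. So it suffices to bound $\operatorname{avg}_k\mathbb Ec_k(Z_k)$.

*One heat step.* For $0\le t\le\tau$, let
$$M_t(z)=\int e^{\langle s,z\rangle}(P_t\psi_{k-1})^2\,ds,\qquad A(t)=\int M_t(z)^{-2}e^{-t|z|^2/2}\,dz.$$
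The Hessian bounds in [0020] justify differentiation under these integrals. Put $u(s)=e^{\langle s,z\rangle/2}P_t\psi_{k-1}(s)$. Integration by parts gives
$$\partial_tM_t=\frac{|z|^2}4\int u^2-\int|\nabla u|^2.$$
Thus $\partial_t\ln M_t=(|z|^2-\mathcal J(z))/4$, where $\mathcal J(z)$ is the trace of the Fisher information of the density $u^2/M_t$. By Cramér–Rao, $\mathcal J\ge\operatorname{tr}(\nabla^2\ln M_t)^{-1}$.

The probability density proportional to the integrand of $A(t)$ is even. Under it, Brascamp–Lieb gives
$$\mathbb E|z|^2\le\mathbb E\operatorname{tr}(2\nabla^2\ln M_t+tI)^{-1}\le\tfrac12\mathbb E\mathcal J.$$
Hence $(\ln A)'=\mathbb E[\mathcal J/2-|z|^2]\ge0$.

Since $P_\tau\psi_{k-1}=e^{\tau\Phi}\psi_k$, Jensen's inequality gives $M_\tau\ge L_ke^{2\tau\Phi(\mu_k)}$. Therefore
$$e^{F_{k-1}}=A(0)\le A(\tau)\le e^{F_k}\,\mathbb Ee^{-\tau c_k(Z_k)}.\tag{10}$$

*Removing the exponential.* Smoothness and nonnegativity give $|\nabla\Phi|^2\le2R^4\Phi$. By (9), $\mu_k$ is $\Lambda/2$-Lipschitz. So the squared Lipschitz constant of $\sqrt{c_k}$ is at most $(1+R^4\Lambda^2)/2$.

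Let $p$ be the law of $Z_k$, and let $\nu\propto e^{-\tau c_k}p$. An optimal coupling and Talagrand's inequality give
$$\mathbb E_pc_k\le2\mathbb E_\nu c_k+2\Lambda(1+R^4\Lambda^2)\mathrm{KL}(\nu\|p)\le\frac2\tau\big(\tau\mathbb E_\nu c_k+\mathrm{KL}(\nu\|p)\big).$$
The last parenthesis equals $-\ln\mathbb E_pe^{-\tau c_k}$. Using (10) and summing over $k$,
$$\operatorname{avg}_k\mathbb Ec_k(Z_k)\le\frac2T(F_m-F_0).\tag{11}$$

*The endpoints.* Direct integration gives $|F_0|\le Cd$. Evenness and the Hessian bounds give
$$F_m\le-2\ln L_m(0)+Cd\ln\Lambda\le-4\ln\psi_m(0)+Cd\ln\Lambda.$$
For the walk of Theorem 3,
$$\psi_m(0)\ge\mathbb E\Big[e^{-\tau\sum_{t=1}^m\Phi(S_t)}e^{-|S_m|^2/2}\Big]\ge(1+T)^{-d/2}\,\mathbb Ee^{-\tau\sum_{t=1}^m\Phi(S_t)}.$$
The second inequality is Anderson's, because weighting by $e^{-|S_m|^2/2}$ produces a centered Gaussian path with smaller covariance.

Apply Theorem 3 with $\beta=K\gamma^2\operatorname{leak}(X)+\gamma^2$. The right side of (11) is then at most $C(\beta+\mathbb E|X|^2+d\ln\Lambda/T)$. Finally, $d\ln\Lambda/T\le7\gamma^2$ by (2). ∎

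[0023] The target noise can be approximated with a number of Fourier transforms that depends only on $R$. We use the standard synchronous coupling for Langevin dynamics with inexact gradients, as in Dalalyan and Karagulyan (Stochastic Process. Appl., 2019).

**Lemma 6.** *There is an absolute constant $C_0$ such that, for $1\le k\le m$, one can generate $\tilde Z\in E$ with $W_2(\tilde Z,3Z_k)\le R^{-4}\sqrt d$ in time $O(R^{C_0}N\log N)$.*

*Proof.* Let $U$ be a potential on $\mathbb R^n$ with $I/Q\preceq\nabla^2U\preceq QI$ and minimizer $y^*$. Starting from $Y_0=0$, iterate
$$Y_{i+1}=Y_i-\omega g_i+\mathsf N(0,2\omega I),\qquad\omega\le1/Q.$$
Suppose $g_i$ estimates $\nabla U(Y_i)$ with conditional root mean square error at most $\zeta(\sqrt n+|Y_i|)$, where $\zeta\le1/(2Q)$.

Drive a stationary Langevin diffusion $X_t$ for $e^{-U}$ with the same Brownian increments. In $L^2$ norm,
$$\|X_t\|\le b:=|y^*|+\sqrt{Qn},\qquad\|\nabla U(X_t)\|\le\sqrt{Qn}.$$
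Over a time at most $\omega$, the diffusion therefore moves at most $3\sqrt{\omega n}$ in $L^2$. The map $y\mapsto y-\omega\nabla U(y)$ is $(1-\omega/Q)$-Lipschitz. So $\Delta_i=\|Y_i-X_{i\omega}\|$ satisfies
$$\Delta_{i+1}\le(1-\omega/Q)\Delta_i+3Q\omega\sqrt{\omega n}+\omega\zeta(2b+\Delta_i),$$
and hence
$$\Delta_i\le\big(e^{-i\omega/(2Q)}+6Q^2\sqrt\omega+4Q\zeta\big)b.\tag{12}$$

We apply (12) twice. First, $f_{k,z}$ is the law of $y_0$ under the density proportional to $e^{-U}$ on $E^{2k+1}$, where
$$U(y)=\frac{|y_{-k}|^2+|y_k|^2}2+\sum_{i=-k}^{k-1}\frac{|y_{i+1}-y_i|^2}{2\tau}+\tau\Phi(y_0)+\tau\sum_{|i|<k}\Phi(y_i)-\langle z,y_0\rangle.$$
Here $Q=R^{O(1)}$. The lower Hessian bound follows from $|y_j|^2\le2|y_k|^2+4k\sum_i|y_{i+1}-y_i|^2$. Also $|y^*|\le Q|z|$, so $b\le R^{O(1)}(\sqrt d+|z|)$.

Fix any constant $c$. By (12) with exact gradients, $R^{O(1)}$ steps sample $f_{k,z}$ to $W_2$ error $R^{-c}(\sqrt d+|z|)/4$. The total variance of $f_{k,z}$ is at most $\Lambda d$. Averaging $R^{O(1)}$ independent runs therefore estimates $\nabla V_k(z)=2\mu_k(z)$ with root mean square error $R^{-c}(\sqrt d+|z|)$.

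Second, use these estimates in (12) with $U=V_k$, $Q=\Lambda$, $y^*=0$ and $\zeta=R^{-c}$. For a large enough absolute $c$, the error falls below $R^{-4}\sqrt d/3$ in $R^{O(1)}$ steps. Multiply the result by three.

Finally, $\nabla\Phi(s)=(K\gamma^2/N)H\varphi'(H^Ts)$, with $\varphi'$ applied coordinatewise. Evaluating it, or drawing a Gaussian in $E$, takes $O(1)$ Fourier transforms. ∎

[0024] This accuracy does not imply closeness in total variation. Symmetry makes it sufficient for privacy, because a random translation spreads the sampling error equally over all the columns.

**Lemma 7.** *Let $Z\in E$ have a smooth log-concave density, and suppose $W_2(\tilde Z,Z)\le\xi\sqrt d$. Add $\mathsf N(0,uI)$ to $\tilde Z$, with $u$ uniform in $[1/R,2/R]$. Then translate the coordinates by a uniform element of $G$. The result $Z'$ satisfies*
$$\operatorname{leak}(Z')\le\operatorname{avg}_g\operatorname{leak}_{a_g}(Z)+2R^2\xi.$$

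*Proof.* Couple $\tilde Z$ and $Z$ optimally and add the same Gaussian to both. This gives $\tilde Z_u$ and $Z_u$, with densities $\tilde p_u$ and $p_u$. Convexity of relative entropy gives $\mathrm{KL}(\tilde p_{1/R}\|p_{1/R})\le R\xi^2d/2$. The relative de Bruijn identity (see Verdú, IEEE Trans. Inf. Theory, 2010) states that
$$\frac d{du}\mathrm{KL}(\tilde p_u\|p_u)=-\frac12\mathbb E|\nabla\ln\tilde p_u(\tilde Z_u)-\nabla\ln p_u(\tilde Z_u)|^2.$$
So the average over $u$ of the expectation on the right is at most $R^2\xi^2d$.

Log-concavity gives $0\preceq-\nabla^2\ln p_u\preceq I/u\preceq RI$. Hence
$$w=\nabla\ln\tilde p_u(\tilde Z_u)-\nabla\ln p_u(Z_u)$$
has $L^2$ norm at most $2R\xi\sqrt d$, with $u$ included in the expectation. By (2), $\operatorname{avg}_g|\langle a_g,w\rangle|\le|Dw|\le R|w|/\sqrt d$. Since $t\mapsto(|t|-1)_+$ is 1-Lipschitz and smoothing does not increase the leak,
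$$\operatorname{avg}_{u,g}\operatorname{leak}_{a_g}(\tilde Z_u)\le\operatorname{avg}_g\operatorname{leak}_{a_g}(Z)+2R^2\xi.$$
Translations preserve $E$ and permute the columns transitively. By convexity, the left side bounds $\operatorname{leak}_{a_g}(Z')$ for every $g$. ∎

[0025] **Proof of Theorem 1.**

*Privacy.* In a normalized band, apply Lemma 5 with $X\sim\mathsf N(0,\sqrt K\gamma D)$, so that $\mathbb E|X|^2=\sqrt K\gamma^2$. By (1), each $\langle a_g,\nabla\ln p(X)\rangle$ is centered with variance $K^{-1/2}$. The inequality $(|t|-1)_+\le t^2/4$ gives $\operatorname{leak}(X)\le K^{-1/2}$. Hence
$$\operatorname{avg}_{k,g}\operatorname{leak}_{a_g}(3Z_k)\le C/\sqrt K.$$
By Lemmas 6 and 7, each of the $2r$ summands in step 3 has leak at most $C/\sqrt K+2R^{-2}\le C_2/\sqrt K$. The absolute constant $C_2$ does not depend on $C_1$.

Fix $C_1\ge64C_2^2$, so that this leak is at most $1/(8\sqrt\rho)$. The summands have positive smooth densities. Lemma 2 therefore gives
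$$\operatorname{leak}(\Xi_b)\le\rho^{-r/2}\le\eta/2.$$
By Lemma 1, the output in each band is $(\varepsilon/(B+1),\delta/(B+1))$-differentially private. The remaining frequencies are a function of the Laplace mechanism with parameter $\varepsilon/(B+1)$. Basic composition proves privacy.

*Accuracy.* Take any competitor $\mathcal A$, and apply Lemma 5 to the vectors $X_b$ of Lemma 3, rescaled with their bands. Since $K\eta\le C_1$ and $\gamma_b^2\le\mathbb E|X_b|^2$,
$$\operatorname{avg}_k\mathbb E|Z_k|^2\le C\,\mathbb E|X_b|^2.$$
By (2), each summand in step 3 has second moment at most
$$18\operatorname{avg}_k\mathbb E|Z_k|^2+2R^{-8}d+2d/R\le C\,\mathbb E|X_b|^2.$$
The summands are independent and centered, so $\mathbb E|\Xi_b|^2\le Cr\,\mathbb E|X_b|^2$.

On the remaining frequencies $|\hat h|\le\lambda/N$. Hence, in the original scale,
$$\mathbb E|\Xi_0|^2=2\|H_0\|_F^2\le2\lambda^2\le2\gamma_1^2\le2\,\mathbb E|X_1|^2.$$
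The subspaces are orthogonal, so Lemma 3 gives $\mathrm{MSE}\le CB^2r\cdot\mathrm{MSE}(\mathcal A)$. Since $B=O(1/\kappa)$ and $r=O(\ell/\kappa)$, the stated ratio follows.

*Running time.* The algorithm calls Lemma 6 at most $2rB=O(\ell\kappa^{-2})$ times, and $R^{C_0}=O(N^\kappa)$. ∎

[0026] **Proof of Theorem 2.** Work in the whole range of $D$, where $\gamma=\|\hat h\|_1$. Put $\sigma^2=\ln(eN)$. Let the entries of $w$ be independent, each drawn from $\mathrm{Lap}(0,1)$ with probability $1/N$ and equal to zero otherwise. Output
$$Hx+4Z/\varepsilon,\qquad Z=\mathsf N(0,\sigma^2\gamma D)+Hw.$$
This takes $O(1)$ Fourier transforms, and $\mathbb E|Z|^2=\sigma^2\gamma^2+2|h|^2\le(\sigma^2+2)\gamma^2$. Lemma 3 gives $\gamma^2\le C\varepsilon^2N\cdot\mathrm{OPT}$, which proves both error bounds.

For privacy, fix $g$. By (1), $Z$ has the law of $ta_g$ plus an independent vector, where $t$ has density
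$$f=(1-1/N)f_0+f_1/N.$$
Here $f_0$ is the $\mathsf N(0,\sigma^2)$ density and $f_1$ is its convolution with $\mathrm{Lap}(0,1)$. We have $|f_1'|\le f_1$, and Jensen's inequality gives $f_1(t)\ge\frac12e^{-|t|-\sigma}$.

For $|t|\le4\sigma^2$ we have $|f_0'|\le4f_0$. For larger $|t|$,
$$|f_0'(t)|\le|t|e^{-2|t|}\le e^{-|t|-2\sigma^2}\le2f_1(t)/N.$$
Thus $|f'|\le4f$ everywhere. Shifting $Z$ by $ua_g$ changes probabilities by a factor at most $e^{4|u|}$. Changing the coordinates of $x$ one at a time proves $(\varepsilon,0)$-differential privacy. ∎

### Generalizations and Applications

[0027] **Linear filters.** The full linear convolution of two sequences of length $N$ is a cyclic convolution of length $2N$ whose input is supported on one half. A private algorithm for such inputs can be run separately on the two halves of an integer histogram. This preserves privacy and multiplies the total squared error by at most four. The approximation ratios of both theorems therefore hold for full linear convolution, under the same assumptions on $\varepsilon$ and $\delta$.

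[0028] **Filter banks and marginals.** Given filters $h_1,\dots,h_J$, define $h$ by $\hat h=(\sum_j|\hat h_j|^2)^{1/2}$. Then $|h*x|^2=\sum_j|h_j*x|^2$ for all $x$. The two workloads differ by an isometry between their ranges, computable with $O(J)$ Fourier transforms. The same ratios thus hold for the total squared error of the bank, with $O(JN\log N)$ additional time. Over the Boolean cube, this includes every weighted collection of marginals or generalized marginals.

[0029] In conclusion, constant-factor optimal error for every convolution is attainable in time $N^{1+\kappa+o(1)}$, for each fixed $\kappa>0$, when $\varepsilon\le1$ and $\varepsilon N^{-O(1)}\le\delta\le\varepsilon/4$. The result is asymptotic, and its constants are large. The lower bound uses histograms of unrestricted size, whereas that of Fawaz, Muthukrishnan and Nikolov holds for binary inputs. A constant ratio in almost linear time for $\delta=0$ is not proved here.
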